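\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Limits of Kernel Discrepancy in Sequential Controlled Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel discrepancy between treatment groups controls the error of the difference-in-means estimator.
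We ask how small it can be made when $N$ test units arrive one at a time and each must be placed at once in one of $L$ equal groups.
The covariates are independent draws from a known distribution, $N$ is known, and $L$ is fixed.
Under spectral and moment conditions on the kernel, we determine the smallest mean squared discrepancy up to a factor $1+o(1)$, as an explicit function of the eigenvalues.
For $L=2$ the optimum is over all sequential designs.
For $L\ge3$ it is over stable designs, whose mean squared imbalance on any time-varying covariate effect is at most a constant multiple of that under independent assignment.
For the $\Ltwo$-discrepancy on $[0,1]^d$ with $d\ge2$, the optimum is $c_{d,L}(\log N)^{2d-1}/N^2$.
The constant is explicit and is the same for every continuous positive covariate density.
We also obtain the optimum for the linear kernel with bounded, independent, standardized covariates whose number is proportional to $N$.
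\end{abstract}

\section{Introduction}

The precision of a controlled experiment depends on how similar the covariates of its treatment groups are.
Rerandomization \citep{morgan2012} enforces similarity by rejecting unbalanced assignments.
\citet{likang2019} proposed to measure the imbalance of $L$ groups by the sum of the squared kernel discrepancies between each group and the whole sample.
They showed that this criterion bounds the covariate part of the variance of the difference-in-means estimators, and they recommended the $\Ltwo$-discrepancy when the form of the covariate effect is uncertain.
Their method needs all covariates in advance, and they left sequential experiments for future work.
In clinical trials and online tests, each unit usually has to be treated before the next one is seen.
The basic question is then how small the criterion can be made.

Sequential designs that use covariates go back to \citet{pocock1975} and \citet{atkinson1982}.
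\citet{ma2024} unified many of them through a feature map, and \citet{tao2026} derived rates for two such families when the number of features grows.
\citet{bhat2020} treated linear models with elliptical covariates by dynamic programming.
Online vector balancing \citep{bansal2021,alweiss2021,kulkarni2024} gives general upper bounds, which have been applied to kernels by \citet{dwivedi2024} and to experiments by \citet{arbour2022}.
\citet{lei2026} found sharp orders for online two-sample thinning in the supremum norm.
Exact constants are rare.
The closest work is that of \citet{fiedler2026}, who found the limiting optimal $\ell_\infty$ discrepancy for two groups and vectors with independent Gaussian entries.
\citet{jo2026} extended it to other i.i.d.\ entries.
These results do not cover kernels on a fixed covariate space, whose infinitely many features are all functions of a few covariates.

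In this paper, we determine the optimal value of the criterion, including its constant, for a class of kernels.
We assume i.i.d.\ covariates with a known distribution, a known sample size, and a fixed number $L$ of equal groups.
For $L\ge3$, our sharp lower bounds are restricted to the stable designs defined in Section \ref{sec:framework}.
Theorem \ref{thm:main} gives the optimum in closed form under spectral and moment conditions on the kernel.
Theorem \ref{thm:L2} shows that, for the $\Ltwo$-discrepancy and any continuous positive density on $[0,1]^d$ with $d\ge2$, the optimum is asymptotic to
\[
\frac{(L-1)^3}{8\,\mu_L^2\,\pi^{2d-2}\,(2d-1)\,[(d-1)!]^2}\cdot\frac{(\log N)^{2d-1}}{N^2},
\]
where $\mu_L$ is the expected maximum of $L$ independent standard normal variables.
Complete randomization gives the order $1/N$.
For two groups, a direct use of the optimal subgaussian algorithm of \citet{kulkarni2024} gives the order $(\log N)^{2d}/N^2$.
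To our knowledge, no sharp constant for sequential balance was previously known for the $\Ltwo$-discrepancy.

The proofs borrow several ideas.
The view of online balancing as a control problem with a bound on the mean square drift appears in \citet{fiedler2026}.
Our lower bound is a martingale duality bound in the spirit of \citet{rogers2002}.
Our design updates fractional assignments as martingales and freezes them near the boundary, as in \citet{lovett2015} and \citet{harshaw2024}.
It writes a bounded function of a nearly Gaussian field as a stochastic integral, as in \citet{montanari2019}.

\section{Preliminary: Kernel Discrepancy and Its Spectrum}

Let $P$ be the distribution of the covariates on a space $\Omega$.
We consider kernels with a pointwise expansion
\[
K(z,y)=\sum_{j\ge1}\lambda_je_j(z)e_j(y),\qquad \lambda_1\ge\lambda_2\ge\cdots,\qquad \sum_j\lambda_j<\infty,
\]
where the $\lambda_j$ are positive and the $e_j$ are orthonormal in $L^2(P)$.
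If the rank is finite, the remaining $\lambda_j$ and $e_j$ are set to zero.
Denote the reproducing kernel Hilbert space by $\ch$.
For a signed or vector-valued measure $\nu$, write $\nu(f)=\int f\dif\nu$ and $\|\nu\|_K^2=\sum_j\lambda_j|\nu(e_j)|^2$.
The kernel discrepancy between two distributions is $D(F,F';K)=\|F-F'\|_K$ \citep{hickernell1998}.

For a ridge parameter $\gamma\ge0$, define a shrunken kernel and its square,
\[
A_\gamma(z,y)=\sum_j\frac{\lambda_j}{1+\gamma\lambda_j}e_j(z)e_j(y),\qquad
B_\gamma(z,y)=\int A_\gamma(z,x)A_\gamma(x,y)\dif P(x).
\]
Their traces and the effective dimension are
\[
m(\gamma)=\sum_j\frac{\lambda_j}{1+\gamma\lambda_j},\qquad
a(\gamma)=\sum_j\frac{\lambda_j^2}{(1+\gamma\lambda_j)^2},\qquad
h(\gamma)=\gamma m(\gamma).
\]
Note that $m'=-a$, $a\le m^2$, and $h'=m-\gamma a=\sum_j\lambda_j(1+\gamma\lambda_j)^{-2}$.
The functions $m$, $a$, and $h'$ are decreasing, and $\gamma^2a(\gamma)$ is increasing.
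As an operator on $L^2(P)$, $A_\gamma$ has norm at most $1/\gamma$.

\section{Sequential Designs and the Difference-in-means Estimator}\label{sec:framework}

The covariates $z_1,\ldots,z_N$ are i.i.d.\ from $P$, and $N=nL$.
A \emph{sequential design} chooses the treatment $X_t\in\{1,\ldots,L\}$ using $z_1,\ldots,z_t$ and independent randomness.
It may depend on $N$, $P$, and $K$.
It is \emph{balanced} if every group always ends with $n$ units.
Let $F_q$ and $F$ be the empirical covariate distributions of group $q$ and of all units.
We study the mean of the criterion of \citet{likang2019},
\[
\cd_N=\E\sum_{q=1}^LD^2(F_q,F;K).
\]

Suppose the responses are $Y_t=\alpha_{X_t}+f(z_t)+\epsilon_t$, with $f\in\ch$ and independent noise of mean zero and variance $\sigma^2$.
The arguments for Theorems 1 and 2 of \citet{likang2019} show that, in a balanced design, the difference-in-means estimators satisfy
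\[
\sum_{q<q'}\E\left[(\hat\alpha_q-\hat\alpha_{q'})-(\alpha_q-\alpha_{q'})\right]^2\le L\,\cd_N\|f\|_\ch^2+\frac{\sigma^2L(L-1)}{n}.
\]
If $f$ is instead a centered Gaussian process with covariance $K$, this holds with equality when $\|f\|_\ch^2$ is replaced by $1$.
Minimizing $\cd_N$ therefore also minimizes the Bayes risk of these estimators.

Let $v_q\in\reals^L$ be the $q$-th unit vector minus $(1/L,\ldots,1/L)$.
A sequence of designs is \emph{stable} if there is a constant $C$ such that, for all $N$ and all $f_1,\ldots,f_N\in L^2(P)$,
\begin{equation}\label{eq:stable}
\E\Big|\sum_{t=1}^Nv_{X_t}f_t(z_t)\Big|^2\le C\sum_{t=1}^N\int f_t^2\dif P .
\end{equation}
Independent assignment gives equality with $C=1-1/L$, and complete randomization satisfies \eqref{eq:stable} with $C=1$.
Stability is a bound on accidental bias in the sense of \citet{efron1971}.
It keeps the mean squared error at order $1/N$ when the kernel is misspecified or the covariate effect drifts over time.

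\section{Optimal Sequential Design based on Discrepancy}

Put $\kappa=L\mu_L^2/(L-1)^2$, which equals $2/\pi$ for $L=2$.
Let $\Gamma>0$ be the unique solution of
\begin{equation}\label{eq:Gamma}
\int_0^\Gamma[m(\gamma)-m(\Gamma)]\dif\gamma
=\sum_j\left[\log(1+\Gamma\lambda_j)-\frac{\Gamma\lambda_j}{1+\Gamma\lambda_j}\right]=2\kappa N,
\end{equation}
and define
\begin{equation}\label{eq:V}
V=\frac1{4\kappa}\int_0^\Gamma[m(\gamma)^2-m(\Gamma)^2]\dif\gamma,\qquad \cd_N^*=\frac{L(L-1)}{N^2}\,V .
\end{equation}
We let $N\to\infty$ with $L$ fixed.
Both $P$ and $K$ may change with $N$, but the constants $C_0$ and $g$ below may not.

\begin{assumption}\label{ass:lower}
The kernel satisfies the following conditions.
\begin{enumerate}
\item $\sum_{j\le k}e_j(z)^2\le C_0k$ for all $k$ and $z$.
\item $m(0)\le C_0\lambda_1$.
\item There is $\gamma_*=\gamma_*(N)$ with $\int_0^{\gamma_*}m^2\dif\gamma=o(V)$ such that, uniformly in $\gamma\in[\gamma_*,\Gamma]$,
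\[
\gamma^2a(\gamma)\to\infty,\qquad \iint A_\gamma(z,y)^4\dif P(z)\dif P(y)=o\big(m(\gamma)^2a(\gamma)\big).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:upper}
The kernel also satisfies the following conditions.
\begin{enumerate}
\item $e_1\equiv1$.
\item $h(\Gamma)\le C_0N$, and $m\le C_0h'$ on $[0,\Gamma]$.
\item For a constant $g\ge1$, $\int[B_\gamma(z,z)-g\,a(\gamma)]_+\dif P(z)=o(a(\gamma))$ uniformly in $\gamma\in[\gamma_*,\Gamma]$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass:lower}.1 bounds the leverage of a single unit.
Assumptions \ref{ass:lower}.2 and \ref{ass:upper}.1 are normalizations, because centering $K$ or adding a constant to it does not change the discrepancy.
Assumption \ref{ass:lower}.3 is a Lyapunov condition, under which many units contribute to the imbalance at each covariate value.
Assumption \ref{ass:upper}.2 asks for a regular spectrum.
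With $g=1$, Assumption \ref{ass:upper}.3 says that $B_\gamma(z,z)$ is asymptotically constant.

\begin{theorem}\label{thm:main}
Consider balanced sequential designs.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:lower}, $\liminf\cd_N/\cd_N^*\ge1$ for every sequence of designs if $L=2$, and for every stable sequence if $L\ge3$.
\item[(b)] Under Assumptions \ref{ass:lower} and \ref{ass:upper}, for every $\eps>0$ there is a stable sequence of designs with $\limsup\cd_N/\cd_N^*\le g+\eps$.
\end{enumerate}
In particular, the two bounds match when $g=1$.
\end{theorem}

All proofs are in the Supplementary Material.
We explain the formula informally here.
Smooth the unpredictable part of the $t$-th assignment with $A_{\gamma_t}$, where $\gamma_t$ decreases from $\Gamma$ to $0$.
The negative of the running sum is a field that records the shortage of each group at each covariate value.
This field is a martingale, so it is nearly Gaussian whichever design is used.
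No rule can reduce the shortage faster than the one that sends each unit to the group with the largest shortage, and this is the source of $\mu_L$.
The same rule acts like a linear feedback up to an error.
Our design uses a smoothed version of it, and spends a small part of each allocation probability on removing the error from the leading eigenfunctions.
That correction alone attains the optimal order under weaker conditions.

\begin{proposition}\label{prop:order}
Under Assumptions \ref{ass:lower}.1 and \ref{ass:upper}.1, the infimum of $\cd_N$ over all balanced sequential designs, stable or not, lies between two positive multiples of
$N^{-2}\sum_{j\ge2}\min(j,N)\lambda_j$.
The multiples depend only on $L$ and $C_0$, and the upper bound is attained by a stable design.
\end{proposition}

Under these conditions, the restriction to stable designs can thus affect only the constant.

\section{Different Discrepancies}

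\subsection{Linear and Polynomial Discrepancy}

When the number of features is proportional to $N$, the optimum is a fixed fraction of the value under complete randomization.

\begin{corollary}\label{cor:linear}
Let $K(z,y)=1+\phi(z)^\top\phi(y)$, where the $p$ components of $\phi$ are uniformly bounded, orthonormal, and have mean zero.
Suppose that $p/N\to\delta\in(0,\infty)$, that $|\phi(z_1)|^2/p\to1$ in probability, and that $\E[\phi(z_1)^\top\phi(z_2)]^4=o(p^3)$.
Then both conclusions of Theorem \ref{thm:main} hold with $g=1$ and
\[
\cd_N^*\sim\frac{\delta x^2}{4\kappa}\cdot\frac{L(L-1)p}{N},
\]
where $x\in(0,1)$ solves $-\log(1-x)-x=2\kappa/\delta$.
\end{corollary}

The second factor is $\cd_N$ under complete randomization.
The corollary covers the linear kernel with bounded, independent, standardized covariates.
Up to scaling and an additive constant, it also covers the quadratic kernel $(1+z^\top y)^2$ under the uniform distribution on $\{-1,1\}^d$, with $p=d(d+1)/2$.
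In both cases the fourth moment is $O(p^2)$.

\medskip
\noindent{\bf Example 1}. For $L=2$, the fraction $\delta x^2/(4\kappa)$ is about $0.185$ at $\delta=1/2$ and $0.307$ at $\delta=1$.
With as many features as test units, the best sequential design removes about $69\%$ of the mean squared discrepancy.

\subsection{$\Ltwo$-Discrepancy}

On $[0,1]^d$, the kernel recommended by \citet{likang2019} is
\[
K_{\Ltwo}(z,y)=\prod_{i=1}^d[1+\min(z_i,y_i)].
\]

\begin{theorem}\label{thm:L2}
Fix $d\ge2$ and $L\ge2$, let $P$ have a continuous and strictly positive density on $[0,1]^d$, and let $K=K_{\Ltwo}$. Define
\[
c_{d,L}=\frac{(L-1)^3}{8\,\mu_L^2\,\pi^{2d-2}\,(2d-1)\,[(d-1)!]^2}.
\]
\begin{enumerate}
\item[(a)] Every sequence of balanced sequential designs, assumed stable if $L\ge3$, satisfies
\[
\liminf_{N\to\infty}\frac{N^2\cd_N}{(\log N)^{2d-1}}\ge c_{d,L}.
\]
\item[(b)] For every $\eps>0$, there is a stable sequence of balanced sequential designs for which the limit superior of this ratio is at most $c_{d,L}+\eps$.
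\end{enumerate}
\end{theorem}

The density drops out because each small box contributes in proportion to its volume, while its arrival rate enters only inside the logarithm.
The condition $d\ge2$ provides the Lyapunov condition.

For comparison, take $L=2$ and $P$ uniform, so that $\lambda_j\asymp j^{-2}(\log j)^{2d-2}$.
The vectors $(\lambda_j^{1/4}e_j(z_t))_{j\le N^3}$ have squared norm $O((\log N)^d)$.
Signing them with the algorithm of \citet{kulkarni2024} gives the bound $O((\log N)^{2d}/N^2)$ quoted in the introduction.
That algorithm controls the imbalance at all times, whereas our design exploits the known sample size.

\medskip
\noindent{\bf Example 2}. Since $\mu_2=1/\sqrt\pi$ and $\mu_3=3/(2\sqrt\pi)$, we have
\[
c_{2,2}=\frac1{24\pi},\qquad c_{2,3}=\frac4{27\pi},\qquad c_{3,2}=\frac1{160\pi^3}.
\]
The constant for one group, after scaling by $n^2$, is $c_{d,L}/L^3$.
It is of order $1/\log L$ for large $L$, which measures the benefit of choosing among many groups at once.

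\section{Conclusion}

We have determined the asymptotically optimal kernel discrepancy of a sequential experiment with i.i.d.\ covariates from a known distribution and a known sample size.
The results cover the $\Ltwo$-discrepancy in two or more dimensions and the high-dimensional linear and quadratic discrepancies of Corollary \ref{cor:linear}.
They provide a benchmark for covariate-adaptive procedures, although we do not quantify the speed of convergence.

Several questions remain.
For $L\ge3$, we have not shown that unstable designs obey the same constant.
We do not have the constant for the $\Ltwo$-discrepancy when $d=1$.
Our design uses $P$, and a design that attains the same limit without this knowledge would be more useful in practice.

\begin{thebibliography}{99}\small

\bibitem[Alweiss et~al.(2021)]{alweiss2021} Alweiss, R., Liu, Y.~P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In \emph{Proceedings of STOC}.

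\bibitem[Arbour et~al.(2022)]{arbour2022} Arbour, D., Dimmery, D., Mai, T., and Rao, A. (2022). Online balanced experimental design. arXiv:2203.02025.

\bibitem[Atkinson(1982)]{atkinson1982} Atkinson, A.~C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. \emph{Biometrika}, 69, 61--67.

\bibitem[Bansal et~al.(2021)]{bansal2021} Bansal, N., Jiang, H., Meka, R., Singla, S., and Sinha, M. (2021). Online discrepancy minimization for stochastic arrivals. In \emph{Proceedings of SODA}.

\bibitem[Bhat et~al.(2020)]{bhat2020} Bhat, N., Farias, V.~F., Moallemi, C.~C., and Sinha, D. (2020). Near-optimal A-B testing. \emph{Management Science}, 66, 4477--4495.

\bibitem[Dwivedi and Mackey(2024)]{dwivedi2024} Dwivedi, R. and Mackey, L. (2024). Kernel thinning. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Efron(1971)]{efron1971} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58, 403--417.

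\bibitem[Ethier and Kurtz(1986)]{ethier1986} Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Fiedler et~al.(2026)]{fiedler2026} Fiedler, C., Jackson, J., Lacker, D., and Niles-Weed, J. (2026). The mean-field limit of online stochastic vector balancing. arXiv:2605.14149.

\bibitem[Freedman(1975)]{freedman1975} Freedman, D.~A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3, 100--118.

\bibitem[Harshaw et~al.(2024)]{harshaw2024} Harshaw, C., S\"avje, F., Spielman, D.~A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association}, 119, 2934--2946.

\bibitem[Hickernell(1998)]{hickernell1998} Hickernell, F.~J. (1998). A generalized discrepancy and quadrature error bound. \emph{Mathematics of Computation}, 67, 299--322.

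\bibitem[Jo and Lee(2026)]{jo2026} Jo, S. and Lee, T. (2026). Exact universality of online discrepancy. arXiv:2610.00103.

\bibitem[Kulkarni et~al.(2024)]{kulkarni2024} Kulkarni, J., Reis, V., and Rothvoss, T. (2024). Optimal online discrepancy minimization. In \emph{Proceedings of STOC}.

\bibitem[Kurtz and Protter(1991)]{kurtz1991} Kurtz, T.~G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability}, 19, 1035--1070.

\bibitem[Lei(2026)]{lei2026} Lei, Y. (2026). Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455.

\bibitem[Li and Kang(2019)]{likang2019} Li, Y. and Kang, L. (2019). Kernel discrepancy-based rerandomization for controlled experiments. arXiv:1901.08984.

\bibitem[Lovett and Meka(2015)]{lovett2015} Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44, 1573--1582.

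\bibitem[Ma et~al.(2024)]{ma2024} Ma, W., Li, P., Zhang, L.-X., and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. \emph{Journal of the American Statistical Association}, 119, 151--162.

\bibitem[Marcinkiewicz(1939)]{marcinkiewicz1939} Marcinkiewicz, J. (1939). Sur les multiplicateurs des s\'eries de Fourier. \emph{Studia Mathematica}, 8, 78--91.

\bibitem[Montanari(2019)]{montanari2019} Montanari, A. (2019). Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{Proceedings of FOCS}.

\bibitem[Morgan and Rubin(2012)]{morgan2012} Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Annals of Statistics}, 40, 1263--1282.

\bibitem[Pocock and Simon(1975)]{pocock1975} Pocock, S.~J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31, 103--115.

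\bibitem[Rogers(2002)]{rogers2002} Rogers, L.~C.~G. (2002). Monte Carlo valuation of American options. \emph{Mathematical Finance}, 12, 271--286.

\bibitem[Tao and Zhang(2026)]{tao2026} Tao, Y. and Zhang, L.-X. (2026). Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

\bibitem[Zygmund(1959)]{zygmund1959} Zygmund, A. (1959). \emph{Trigonometric Series}, 2nd ed. Cambridge University Press.

\end{thebibliography}

\newpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{S1. Proofs and Derivations}

\subsection*{Notation and Basic Estimates}

Positive constants $c$ and $C$ do not depend on $N$.
We write $\|\cdot\|$ for the $L^2(P)$ norm and its operator norm, and we identify a function $u$ with the measure $u\dif P$.
For a measure $\nu$, let
\[
\ip{\nu}{f}=\int f^\top\dif\nu,\qquad A\nu(z)=\int A(z,y)\dif\nu(y),\qquad \Pi_k\nu=\sum_{j\le k}\nu(e_j)e_j .
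\]
Then
\begin{equation}\label{eq:abel}
\|\nu\|_K^2=\sum_k(\lambda_k-\lambda_{k+1})\|\Pi_k\nu\|^2 .
\end{equation}

Let $E=\{x\in\reals^L:\sum_qx_q=0\}$ and $\theta=|v_q|^2=1-1/L$.
On $E$ we have $v_q^\top x=x_q$ and $\sum_qv_qv_q^\top=I$.
The convex hull $\Delta$ of the $v_q$ contains the ball of radius $1/L$ in $E$.
Let $\E_{t-1}$ denote expectation given the first $t-1$ covariates and assignments, and call a function of this history \emph{predictable} at time $t$.
A design is specified by predictable functions $u_t:\Omega\to\Delta$, with unit $t$ receiving treatment $q$ with probability $1/L+u_{t,q}(z_t)$.
The measures $\xi_t=v_{X_t}\delta_{z_t}-u_t$ are martingale differences.
Define
\[
S=\sum_tv_{X_t}\delta_{z_t}=\sum_t\xi_t+\sum_tu_t .
\]
In a balanced design $S_q=n(F_q-F)$, so $\cd_N/\cd_N^*=\E\|S\|_K^2/(\theta V)$.

A variance is at most a second moment.
Hence, for a predictable integral operator $\mathsf R$ into a Hilbert space and a predictable $f:\Omega\to E$,
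\begin{gather}
\E_{t-1}\|\mathsf R\xi_t\|^2\le\sum_q\int\|\mathsf R(v_q\delta_y)\|^2\dif P(y),\label{eq:HS}\\
\E_{t-1}\ip{\xi_t}{f}^2\le\|f\|^2,\qquad \E_{t-1}|\xi_t(e_j)|^2\le\theta.\label{eq:noise}
\end{gather}
By \eqref{eq:noise}, a design is stable if $\E(\sum_t\ip{u_t}{f_t})^2\le C\sum_t\|f_t\|^2$ for all deterministic $f_t:\Omega\to E$.
Assumption \ref{ass:lower}.1 and summation by parts give $K(z,z)\le C_0m(0)$ and $B_\gamma(z,z)\le C_0a(\gamma)$.

Next we choose the ridge parameters.
Let $\bar m=m(\Gamma)$ and $\tau(\gamma)=(2\kappa)^{-1}\int_0^\gamma(m-\bar m)$, so that $\tau(\Gamma)=N$.
Integration by parts gives $\int_0^\Gamma(m-\bar m)h'=-\int_0^\Gamma\gamma mm'=\frac12\int_0^\Gamma(m^2-\bar m^2)$.
Thus
\begin{equation}\label{eq:ident}
\int_0^\Gamma h'\dif\tau=V,\qquad \int_0^\Gamma(m+\bar m)\dif\tau=2V.
\end{equation}
For a constant $\beta\in(0,1]$, define $\gamma_t\in[0,\Gamma]$ by $\tau(\gamma_t)=\beta(N-t)$ for $0\le t\le N$.
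Write $A_t,B_t,m_t,a_t$ for the values at $\gamma_t$.
Both $m_t$ and $a_t$ increase with $t$.
Comparing monotone sums with integrals, we obtain
\begin{equation}\label{eq:sums}
\sum_{s<t}a_s\le\frac1\beta\int_{\gamma_t}^\Gamma a\dif\tau=\frac{(m_t-\bar m)^2}{4\kappa\beta},\qquad
\sum_{t=1}^Nh'(\gamma_t)\le\frac V\beta+m(0).
\end{equation}
In particular, $\sum_{s\le t}a_s\le Cm_t^2$.

Under Assumption \ref{ass:lower}, $\gamma_*\lambda_1\ge c\gamma_*\sqrt{a(\gamma_*)}\to\infty$.
Since $m\ge m(0)/2$ on $[0,1/\lambda_1]$, it follows that $m(0)\le4\int_0^{\gamma_*}m^2=o(V)$.
Since $m$ decreases, we can choose $\gamma^*$ with $\gamma^*/\gamma_*\to\infty$ and $\int_0^{\gamma^*}m^2=o(V)$.
Call $t$ \emph{regular} if $\gamma_t\ge\gamma^*$.
The same comparison with integrals gives
\begin{equation}\label{eq:regular}
\sum_{t=1}^Nm_t=O(V),\qquad\sum_{t\text{ not regular}}m_t=o(V).
\end{equation}

Finally, define the shortage field and its nominal variance by
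\[
M_t=-\sum_{s\le t}A_s\xi_s,\qquad \sigma_t^2(z)=\frac1L\sum_{s\le t}B_s(z,z).
\]
Both $\sigma_t^2(z)$ and $\E|M_t(z)|^2$ are at most $Cm_t^2$.
We also need the error terms
\begin{align*}
\eta_t(z)&=m_t^{-2}\sum_{s\le t}\Big[m_s^{-2}\int A_s(z,y)^4\dif P(y)+\E|A_su_s(z)|^2\Big],\\
\rho_t(z,z')&=m_t^{-2}\sum_{s\le t}|B_s(z,z')|\le C.
\end{align*}

\subsection*{Lemma \ref{lem:clt} and Proof}

\begin{lemma}\label{lem:clt}
Suppose that Assumption \ref{ass:lower} holds, and that $L=2$ or the design is stable.
Then $\int\eta_t\dif P\to0$ uniformly over $t$ with $\gamma_t\ge\gamma_*$.
Further, let $t$, $z$, $z'$, and $\Lambda\ge cm_t$ depend on $N$, with $\eta_t(z)+\eta_t(z')\to0$.
\begin{enumerate}
\item[(a)] Let $Y_N$ be the step process that moves to $M_j(z)/\Lambda$ at time $\sigma_j^2(z)/\Lambda^2$ for $j\le t$, continued afterwards by independent Brownian increments.
Then $Y_N$ converges in law to standard Brownian motion in $E$.
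\item[(b)] If also $\rho_t(z,z')\to0$, then in every subsequential limit, $M_{t-1}(z)/\Lambda$ and $M_{t-1}(z')/\Lambda$ are independent Gaussian vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma_s\ge\gamma_*$, then $\|A_su_s\|^2\le\gamma_s^{-2}=o(a_s)$ and $m_s^{-2}\iint A_s^4=o(a_s)$.
The first claim follows from \eqref{eq:sums}.

The increments of $M(z)$ are $-v_{X_s}A_s(z,z_s)+A_su_s(z)$.
Their largest squared length has mean at most $2m_t^2[\eta_t(z)^{1/2}+\eta_t(z)]=o(m_t^2)$.
Likewise $\max_{s\le t}B_s(z,z)\le m_t^2\eta_t(z)^{1/2}$, so the time steps of $Y_N$ vanish.

Put $f_s=A_s(z,\cdot)A_s(z',\cdot)$.
Then $\int f_s\dif P=B_s(z,z')$ and $\sum_{s\le t}\|f_s\|^2=o(m_t^4)$.
By the Cauchy--Schwarz inequality, the terms $A_su_s$ contribute $o(m_t^2)$ in $L^1$ to the quadratic covariation of $M(z)$ and $M(z')$ up to any $j\le t$.
The rest of that covariation is
\[
\sum_{s\le j}f_s(z_s)v_{X_s}v_{X_s}^\top=\frac IL\sum_{s\le j}f_s(z_s)+\sum_qv_qv_q^\top\sum_{s\le j}f_s(z_s)(v_{X_s})_q .
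\]
The first term is $L^{-1}\sum_{s\le j}B_s(z,z')I+o(m_t^2)$ in $L^2$.
The second vanishes if $L=2$, because $v_2=-v_1$.
Otherwise it is $o(m_t^2)$ in $L^2$ by \eqref{eq:stable}.
This computation includes the case $z'=z$.

A sequence of martingales converges in law to standard Brownian motion if the largest jump tends to zero in $L^1$ and the quadratic variation at each time $x$ tends to $xI$ in probability \citep[Theorem 7.1.4]{ethier1986}.
This proves (a).
For (b), the cross covariation tends to zero, and we apply the martingale central limit theorem to the pair along a subsequence on which both variances converge.
\end{proof}

Because the lemma holds along arbitrary sequences, its approximations are uniform over any set on which $\eta_t$ and $\rho_t$ tend to zero uniformly.

\subsection*{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
Take $\beta=1$.
By the Cauchy--Schwarz inequality, $\|S\|_K^2\ge-2\ip{S}{M_N}-\|M_N\|_\ch^2$.
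The martingale property and \eqref{eq:noise} give
\begin{equation}\label{eq:dual}
\E\|S\|_K^2\ge\sum_{t=1}^N\Big[2\E\ip{\xi_t}{A_t\xi_t}-2\E\ip{u_t}{M_{t-1}}-\theta h'(\gamma_t)\Big].
\end{equation}
Each of the three terms is $O(m_t)$.
For regular $t$, we have $\ip{u_t}{A_tu_t}\le1/\gamma_t=o(m_t)$, and so
\[
\E\ip{\xi_t}{A_t\xi_t}=\theta m_t-\E\ip{u_t}{A_tu_t}=\theta m_t-o(m_t).
\]
Since $u_t(z)\in\Delta$, we have $u_t(z)^\top M_{t-1}(z)\le\max_qM_{t-1,q}(z)$.
The largest coordinate of a standard Gaussian vector in $E$ has mean $\mu_L$.
By Markov's inequality, $\eta_t=o(1)$ outside a set of probability $o(1)$.
Lemma \ref{lem:clt}(a) and the bound $\E|M_{t-1}(z)|^2\le Cm_t^2$ then give, uniformly over regular $t$,
\[
\E\ip{u_t}{M_{t-1}}\le\mu_L\int\sigma_{t-1}\dif P+o(m_t).
\]
By \eqref{eq:sums} and the definition of $\kappa$,
\begin{equation}\label{eq:jensen}
\mu_L\int\sigma_{t-1}\dif P\le\mu_L\Big(\frac1L\sum_{s<t}a_s\Big)^{1/2}\le\frac\theta2(m_t-\bar m).
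\end{equation}
Substituting in \eqref{eq:dual} and using \eqref{eq:ident}--\eqref{eq:regular},
\[
\E\|S\|_K^2\ge\theta\sum_t[m_t+\bar m-h'(\gamma_t)]-o(V)\ge\theta(2V-V)-o(V).\qedhere
\]
\end{proof}

\noindent{\bf Remark S1}. This bound on $\E\|S\|_K^2$ does not use equal group sizes.
If all $e_j$ vanish outside a set of fixed probability $\pi_0$, the first inequality in \eqref{eq:jensen} gains a factor $\sqrt{\pi_0}$.
The bound then holds with $\kappa$ replaced by $\pi_0\kappa$ in \eqref{eq:Gamma}, \eqref{eq:V}, and the definition of $\tau$.

\subsection*{Lemma \ref{lem:correct} and Proof}

The next lemma cancels the leading components of a martingale by uniformly small changes to later allocation probabilities.

\begin{lemma}\label{lem:correct}
Suppose that Assumption \ref{ass:lower}.1 holds.
For $t<N$, let $\zeta_t=\mathsf R_t\xi_t$, where $\mathsf R_t$ is a predictable integral operator on $L^2(P;E)$, with $\|\mathsf R_t\|\le C_1$ and $\|\zeta_t\|^2\le C_1(N-t)$.
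For every $\delta>0$, there are a constant $b=b(\delta,C_0,C_1,L)$, deterministic integers $0\le k_t\le N-t$ with $k_t+1\ge(N-t)/b$, and functions $w_r:\Omega\to E$ computed from $(\zeta_t)_{t<r}$ by a fixed rule, such that:
\begin{enumerate}
\item[(i)] $|w_r(z)|\le\delta$ for all $r$ and $z$;
\item[(ii)] $Z=\sum_{t<N}\Pi_{k_t}\zeta_t-\sum_{r\le N}w_r$ satisfies $\E\|\Pi_kZ\|^2\le\delta\min(k,N)^2$ for all $k$;
\item[(iii)] $\E(\sum_r\ip{w_r}{f_r})^2\le C\sum_r\|f_r\|^2$ for all deterministic $f_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $T=1,2,4,\ldots$ with $T\le N/2$, let
\[
I_T=\{t\ge1:2T\le N-t+1<4T\},\qquad J_T=\{r:T\le N-r+1<2T\}.
\]
The $I_T$ partition $\{1,\ldots,N-1\}$.
The $J_T$ are disjoint, and the $T$ times in $J_T$ come after those in $I_T$.
Fix a large integer $i_0$; the constants $c,C$ in this proof do not depend on it.
For a given $T$, write $\Pi^{(i)}=\Pi_{\lfloor T2^{-i}\rfloor}$, and set $k_t=\lfloor T2^{-i_0}\rfloor$ for $t\in I_T$ and $b=2^{i_0+2}$.
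For $t\in I_T$ and $i\ge i_0$, define
\[
d_{i_0,t}=T^{-1}\Pi^{(i_0)}\zeta_t,\qquad d_{i+1,t}=\Pi^{(i+1)}(\chi_{i,t}d_{i,t}).
\]
Here $\chi_{i,t}(z)$ is the indicator that $|\sum_{s\in I_T,\,s\le s'}d_{i,s}(z)|>2^{-i/4}$ for some $s'<t$, so it is predictable.
For $r\in J_T$, let $w_r$ equal
\[
w^{(T)}=\sum_{i\ge i_0}\sum_{t\in I_T}(1-\chi_{i,t})d_{i,t},
\]
and let $w_r=0$ at all other times.
Thus level $i$ is stopped wherever it becomes large, and its later increments are projected and passed to level $i+1$.
Only finitely many levels are nonzero.

Each $d_{i,t}$ is the image of $\zeta_t/T$ under a predictable contraction, and it lies in the range of $\Pi^{(i)}$.
On that range, evaluation at a point has norm at most $(C_0T2^{-i})^{1/2}$.
With \eqref{eq:noise}, this gives
\begin{equation}\label{eq:level}
|d_{i,t}(z)|\le C2^{-i/2},\qquad \E_{t-1}|d_{i,t}(z)|^2\le C2^{-i}/T .
\end{equation}
Hence $|w^{(T)}|\le\sum_{i\ge i_0}(2^{-i/4}+C2^{-i/2})$, which proves (i) for large $i_0$.

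By \citet{freedman1975}, a real martingale with increments bounded by $J$ and total conditional variance at most $v$ ever reaches $\pm x$ with probability at most $2\exp[-x^2/(2v+2Jx)]$.
Applied to each coordinate, this gives
\[
\E\chi_{i,t}(z)\le p_i:=C\exp(-c2^{i/4})\qquad\text{for all }t\text{ and }z.
\]
The definitions telescope to
\begin{equation}\label{eq:tele}
\sum_{t\in I_T}d_{i_0,t}-w^{(T)}=\sum_{i\ge i_0}(I-\Pi^{(i+1)})\sum_{t\in I_T}\chi_{i,t}d_{i,t}.
\end{equation}
By \eqref{eq:level}, the inner sum on the right has mean squared norm at most $Cp_i$.
Also $\Pi_k(I-\Pi^{(i+1)})=0$ unless $2^{i+1}>T/k$.
Since $\sqrt{p_i}\le C2^{-3i}$, the image of \eqref{eq:tele} under $\Pi_k$ has root mean square at most $C2^{-i_0}\min(1,k/T)^2$.
Now $Z$ is the sum over $T$ of $T$ times \eqref{eq:tele}, and different blocks are orthogonal by the martingale property.
Therefore
\[
\E\|\Pi_kZ\|^2\le C4^{-i_0}\sum_TT^2\min(1,k/T)^4\le C4^{-i_0}\min(k,N)^2,
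\]
which proves (ii) for large $i_0$.

For a deterministic $f$ and $i>i_0$,
\[
\E\|\chi_{i-1,t}\Pi^{(i)}(1-\chi_{i,t})f\|^2\le2\E\|\chi_{i-1,t}\Pi^{(i)}f\|^2+2\E\|\chi_{i,t}f\|^2\le2(p_{i-1}+p_i)\|f\|^2 .
\]
Taking adjoints and using \eqref{eq:noise}, level $i$ of $\ip{w^{(T)}}{f}$ has second moment at most $C(p_{i-1}+p_i)\|f\|^2/T$.
Level $i_0$ has second moment at most $C\|f\|^2/T$.
Minkowski's inequality gives $\E\ip{w^{(T)}}{f}^2\le C\|f\|^2/T$.
Take $f=\sum_{r\in J_T}f_r$ and add over the orthogonal blocks to obtain (iii).
\end{proof}

\subsection*{Lemma \ref{lem:equal} and Proof}

\begin{lemma}\label{lem:equal}
Suppose that a stable design has $u_t(z)\in(1-\eps)\Delta$ for all $t$ and $z$, and $\E|S(1)|^2\le C$.
Then there is a balanced stable design that differs from it only in the last $T_0$ assignments, where $\E T_0^2=O(1)$.
\end{lemma}

\begin{proof}
Run the given design in the background.
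Whenever it proposes a group that already has $n$ units, use the first group that has fewer.
Let $t_0$ be the first time at which a group is full, and let $T_0=N-t_0$.
Every group is proposed with conditional probability at least $\eps/L$.
So, except with probability $Le^{-cT}$, every group gets at least $\eps T/(2L)$ of the last $T$ proposals.
In that case $T_0\ge T$ implies $|S(1)|\ge\eps T/(2L)$.
Hence $\sum_TT\Pr(T_0\ge T)=O(1)$.

The event $\{t_0<t\}$ is independent of $z_t$.
By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\Big(\sum_{t>t_0}|f_t(z_t)|\Big)^2\le\Big(\sum_t\Pr(t_0<t)^{1/2}\|f_t\|\Big)^2\le\E T_0\sum_t\|f_t\|^2,
\]
so stability is preserved.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Fix $\eps\in(0,1/8)$ and take $\beta=(1-4\eps)^2(1-2\eps)/g$.
Constants may depend on $\eps$.

\medskip\noindent\emph{Step 1: the ridge parameters.}
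Let $\omega_r=\gamma_{r-1}-\gamma_r$, so that $\sum_{r>t}\omega_r=\gamma_t$.
We have $2\kappa(1-\beta)N\le\Gamma[m(\gamma_0)-\bar m]$ and $\Gamma\bar m\le C_0N$.
Hence $m_t-\bar m\ge cm_t$ for all $t$.
Also $\gamma_t(m_t-\bar m)\le2\kappa\tau(\gamma_t)\le\int_0^{\gamma_t}m\le C_0h(\gamma_t)$.
These bounds and $\tau(\gamma_{r-1})-\tau(\gamma_r)=\beta$ give
\begin{equation}\label{eq:clock}
c(N-t)\le h(\gamma_t)\le C(N-t),\qquad\omega_r\le\frac{2\kappa\beta}{m_{r-1}-\bar m}\le\frac C{m_{r-1}} .
\end{equation}
Since $\gamma h'/h\ge1/C_0$, we have $h(\gamma_t)\ge(\gamma_t\lambda_j)^{1/C_0}h(1/\lambda_j)$ whenever $\gamma_t\lambda_j\ge1$.
Moreover $h(1/\lambda_j)\ge j/2$.
Thus, for each fixed $b$,
\begin{equation}\label{eq:eig}
j\ge(N-t)/b\quad\text{implies}\quad\gamma_t\lambda_j\le C_b .
\end{equation}
In particular,
\begin{equation}\label{eq:orderV}
\sum_j\min(j,N)\lambda_j=\sum_{t=1}^N\sum_{j>N-t}\lambda_j\le C\sum_tm_t\le CV.
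\end{equation}

For $r\ge2$, define
\[
\Lambda_r=\frac{(1-4\eps)\mu_L}{(L-1)\omega_r}\ge cm_{r-1},\qquad\Omega_r=\{z:\sigma_{r-2}^2(z)\le(1-\eps)\Lambda_r^2\}.
\]
By \eqref{eq:sums}, \eqref{eq:clock}, and the choice of $\beta$,
\[
\frac gL\sum_{s\le r-2}a_s\le\frac{g\beta\kappa}{L\omega_r^2}=(1-2\eps)\Lambda_r^2 .
\]
Assumption \ref{ass:upper}.3 and Markov's inequality then show that $P(\Omega_r)\to1$, uniformly over $r$ with $\gamma_{r-1}\ge\gamma_*$.

\medskip\noindent\emph{Step 2: the design.}
Let $G$ be standard Gaussian in $E$.
For $x>0$ and $y\in E$, let $\varphi_x(y)=\E v_{\arg\max(y+\sqrt xG)}\in\Delta$.
This function solves the heat equation, $\varphi_1(0)=0$, and its Jacobian is bounded and continuous for $x\in[\eps,1]$.
The matrix $\nabla\varphi_1(0)=\E[v_{\arg\max G}G^\top]$ commutes with all permutations and has trace $\mu_L$.
So, for $0\le x<1$,
\begin{equation}\label{eq:mean}
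\E\nabla\varphi_{1-x}(\sqrt xG)=\nabla\varphi_1(0)=\frac{\mu_L}{L-1}I .
\end{equation}

For a small constant $\delta_0$, let $\tilde A_t(z,y)$ equal $A_t(z,y)$ if $|A_t(z,y)|\le\delta_0m_t$, and zero otherwise.
The symmetric kernel $A_t-\tilde A_t$ has absolute row integrals at most $C_0a_t/(\delta_0m_t)\le C/\gamma_t$.
By Schur's test, $\|\tilde A_t\|\le C/\gamma_t$.

For each time $r$ we keep a planned allocation, which is updated at the times $t<r$:
\[
U_{r,0}=0,\qquad U_{r,t}(z)=U_{r,t-1}(z)-\omega_rW_{r,t}(z)\,\tilde A_t\xi_t(z).
\]
The predictable matrix $W_{r,t}(z)$ equals
\begin{equation}\label{eq:W}
\frac{L-1}{\mu_L}\,\nabla\varphi_{1-\sigma_{t-1}^2(z)/\Lambda_r^2}\big(M_{t-1}(z)/\Lambda_r\big)
\end{equation}
if $z\in\Omega_r$ and $U_{r,t-1}(z)\in(1-3\eps)\Delta$, and it is zero otherwise.
Once the plan leaves $(1-3\eps)\Delta$ at $z$, it no longer changes there, and we call it \emph{frozen}.
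The $W_{r,t}$ are bounded independently of $\delta_0$, and $|\tilde A_t\xi_t|\le2\delta_0m_t$.
By \eqref{eq:clock}, we can fix $\delta_0$ so that every update has length at most $\eps/L$.
Then $U_{r,t}(z)\in(1-2\eps)\Delta$ always.

The deviation from linear feedback is
\begin{equation}\label{eq:zeta}
\zeta_t=\gamma_tA_t\xi_t-\sum_{r>t}\omega_rW_{r,t}\tilde A_t\xi_t=\sum_{r>t}\omega_r\big[(I-W_{r,t})A_t\xi_t+W_{r,t}(A_t-\tilde A_t)\xi_t\big].
\end{equation}
The operator applied to $\xi_t$ has bounded norm, and $\|\zeta_t\|^2\le C\gamma_t^2a_t\le Ch(\gamma_t)\le C(N-t)$.
These bounds hold for any choice of the $u_t$.
Apply Lemma \ref{lem:correct} with a constant $\delta\le\eps/L$ to be fixed in Step 6, and define the design recursively by
\[
u_r=U_{r,r-1}-w_r\in(1-\eps)\Delta .
\]
Then
\begin{equation}\label{eq:decomp}
S=\sum_{t\le N}(\xi_t-\gamma_tA_t\xi_t)+\sum_{t<N}(I-\Pi_{k_t})\zeta_t+Z .
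\end{equation}

\medskip\noindent\emph{Step 3: stability.}
By \eqref{eq:clock}, $\omega_r\|\tilde A_t\|\le C/(N-t)$ for $t<r$.
So \eqref{eq:noise} and Hardy's inequality give
\[
\E\Big(\sum_r\ip{U_{r,r-1}}{f_r}\Big)^2\le C\sum_{t<N}\Big(\frac1{N-t}\sum_{r>t}\|f_r\|\Big)^2\le C\sum_r\|f_r\|^2 .
\]
With Lemma \ref{lem:correct}(iii), this shows that the design is stable.
Lemma \ref{lem:clt} therefore applies to it.

\medskip\noindent\emph{Step 4: freezing is rare.}
Take a sequence with $z\in\Omega_r$ and $\eta_{r-1}(z)\to0$.
Until it freezes, $U_{r,t}(z)$ agrees with the process that always uses \eqref{eq:W}.
Replacing $\tilde A_t$ by $A_t$ changes that process by a martingale with second moment at most
\[
C\omega_r^2\sum_{t<r}m_t^{-2}\int A_t(z,y)^4\dif P(y)\le C\eta_{r-1}(z).
\]
By Doob's inequality, the change is uniformly negligible.
After the replacement, the process is $1-4\eps$ times a discrete stochastic integral of $\nabla\varphi_{1-x}(Y_N(x))$ against $Y_N$, where $Y_N$ is as in Lemma \ref{lem:clt}(a) with $\Lambda=\Lambda_r$.
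Stochastic integrals converge in law when the integrands and integrators converge jointly in the Skorokhod topology and the integrators are martingales bounded in $L^2$ \citep[Theorem 2.2]{kurtz1991}.
By It\^o's formula, the limit is $(1-4\eps)\varphi_{1-x}(Y(x))$ for a Brownian motion $Y$.
It stays in $(1-4\eps)\Delta$.
Hence the probability $q_r(z)$ that the plan for time $r$ freezes at $z$ tends to zero.
Together with Step 1 and the first claim of Lemma \ref{lem:clt}, this gives $\int q_r\dif P\to0$, uniformly over $r$ with $\gamma_{r-1}\ge\gamma_*$.

\medskip\noindent\emph{Step 5: the deviation is small.}
Write $\|f\|_{A_t}^2=\ip{f}{A_tf}$.
We always have $\|\zeta_t\|_{A_t}^2\le C\gamma_ta_t\le Cm_t$.
We claim that
\begin{equation}\label{eq:key}
\E\|\zeta_t\|_{A_t}^2=o(m_t)\quad\text{uniformly over regular }t.
\end{equation}
In this seminorm, each bracket in \eqref{eq:zeta} has mean square at most $Ca_t/\gamma_t\le Cm_t/\gamma_t^2$.
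The times $r$ with $\gamma_{r-1}<\gamma_*$ have total weight at most $\gamma_*=o(\gamma_t)$, so they are negligible.
The second term of each bracket has mean square at most $C\gamma_t^{-1}m_t^{-2}\iint A_t^4=o(a_t/\gamma_t)$.
For the first term, \eqref{eq:HS} gives
\[
\E\|(I-W_{r,t})A_t\xi_t\|_{A_t}^2\le\iint A_t(z,z')B_t(z,z')\Psi(z,z')\dif P(z)\dif P(z'),
\]
where $\Psi(z,z')=\E\tr\{[I-W_{r,t}(z)]^\top[I-W_{r,t}(z')]\}$ is bounded.
Define a measure on pairs by
\[
\dif\nu=\gamma_t^2m_t^{-1}|A_t(z,z')B_t(z,z')|\dif P(z)\dif P(z').
\]
By Minkowski's inequality, it suffices to prove that $\int|\Psi|\dif\nu\to0$, uniformly over regular $t$ and $r>t$ with $\gamma_{r-1}\ge\gamma_*$.

Since $\|B_t(z,\cdot)\|\le\gamma_t^{-1}\|A_t(z,\cdot)\|$, both marginals of $\nu$ have density at most $C_0\gamma_ta_t/m_t\le C_0$ with respect to $P$.
In $L^2(P\times P)$, the kernel $B_s$ has norm at most $\sqrt{a_s}/\gamma_s$.
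As $\gamma^2a(\gamma)$ is increasing, the norm of $\rho_t$ is at most
\[
m_t^{-2}\sum_{s\le t}\frac{a_s}{\gamma_s\sqrt{a_s}}\le\frac C{\gamma_t\sqrt{a_t}} .
\]
Fix $x>0$.
By the Cauchy--Schwarz inequality, the set $\{|A_t|\le xm_t\}$ contributes at most $Cx$ to $\int\rho_t\dif\nu$.
On its complement, the integral of $A_t^2$ is at most $(xm_t)^{-2}\iint A_t^4=o(a_t)$.
The complement therefore has $\nu$-measure $o(\gamma_ta_t/m_t)=o(1)$.
Since $x$ is arbitrary, $\int\rho_t\dif\nu\to0$.

Thus, outside a set of $\nu$-measure $o(1)$, both $z$ and $z'$ lie in $\Omega_r$, and $q_r(z)$, $q_r(z')$, $\eta_t(z)$, $\eta_t(z')$, and $\rho_t(z,z')$ are all $o(1)$.
At such pairs, $W_{r,t}$ equals \eqref{eq:W} at both points with probability tending to one.
By Lemma \ref{lem:clt} and \eqref{eq:mean}, the two matrices are asymptotically independent with mean $I$.
So $\Psi\to0$ uniformly on these pairs, which proves \eqref{eq:key}.

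\medskip\noindent\emph{Step 6: conclusion.}
We bound the mean squared $K$-norms of the three terms in \eqref{eq:decomp}.
By \eqref{eq:noise} and \eqref{eq:sums}, the first is at most $\theta\sum_th'(\gamma_t)\le\theta V/\beta+o(V)$.
By \eqref{eq:eig}, $\|(I-\Pi_{k_t})\zeta_t\|_K^2\le C\|\zeta_t\|_{A_t}^2$.
The second is therefore $o(V)$, by orthogonality, \eqref{eq:regular}, and \eqref{eq:key}.
By \eqref{eq:abel}, Lemma \ref{lem:correct}(ii), and \eqref{eq:orderV}, the third is at most $C\delta V$, with $C$ independent of $\delta$.
Choose $\delta$ so that $C\delta\le\eps$. Then
\[
\limsup\big(\E\|S\|_K^2/V\big)^{1/2}\le(\theta/\beta)^{1/2}+\eps^{1/2}.
\]

It remains to equalize the group sizes.
Apply \eqref{eq:decomp} to $e_1\equiv1$.
The first term has second moment at most $\sum_t(1+\gamma_t\lambda_1)^{-2}=O(1)$, because $\gamma_t\lambda_1\ge ch(\gamma_t)\ge c(N-t)$.
The second involves only times with $k_t=0$, for which $N-t\le b$, so it is bounded.
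The third has second moment at most $\delta$.
Lemma \ref{lem:equal} now gives a balanced stable design.
It changes $S$ by a measure with mean squared $K$-norm $O(m(0))=o(V)$.
Since $1/\beta\to g$ as $\eps\to0$, the result follows.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:order}}

\begin{proof}
Let $k\ge2$ be at most the rank of $K$, and put $y_t=\theta^{-1}\E\|\Pi_k\sum_{s\le t}v_{X_s}\delta_{z_s}\|^2$.
Since $\|u_t\|^2\le\theta$, expanding the square gives $y_t\ge y_{t-1}-2\sqrt{y_{t-1}}+k$.
If $y_{t-1}\le k^2/16$, then $y_t\ge y_{t-1}+k/2$.
Otherwise $y_t\ge y_{t-1}/2+k-2\ge k^2/32$.
By induction, $y_N\ge k\min(k,N)/32$ for every design.

For the upper bound, use Lemma \ref{lem:correct} with $\zeta_t=\Pi_{N-t}\xi_t$ and $\delta=1/(2L)$, and set $u_r=-w_r$.
This design is stable, and $S=\xi_N+\sum_{t<N}(\xi_t-\Pi_{k_t}\xi_t)+Z$.
At most $C\min(k,N)$ times have $k_t<k$, so $\E\|\Pi_kS\|^2\le Ck\min(k,N)$ for all $k\ge1$.
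The modification in Lemma \ref{lem:equal} preserves this bound and makes $\Pi_1S=0$.
Both claims follow from \eqref{eq:abel}, because $\sum_{j=2}^k\min(j,N)$ lies between $\frac12k\min(k,N)$ and $k\min(k,N)$ for $k\ge2$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:linear}}

\begin{proof}
Replace the constant $1$ in $K$ by $p$, which does not change $\cd_N$.
Then $e_1\equiv1$, $\lambda_1=p$, and $m(\gamma)=p/(1+\gamma p)+p/(1+\gamma)$.
On bounded intervals, the first term has integral $O(\log p)$ and its square has integral at most $p$.
So \eqref{eq:Gamma} gives $\Gamma/(1+\Gamma)\to x$, and \eqref{eq:V} gives $V\sim p^2x^2/(4\kappa)$.

On $[0,\Gamma]$ we have $m\le2p$, while $m$, $a$, and $h'$ are at least $cp$.
Take $\gamma_*=p^{-1/4}$, so that $\int_0^{\gamma_*}m^2=o(p^2)$.
For $\gamma\in[\gamma_*,\Gamma]$,
\[
\gamma^2a\ge c\sqrt p,\qquad|A_\gamma(z,y)|\le p^{1/4}+|\phi(z)^\top\phi(y)|,\qquad|B_\gamma(z,z)-a|\le\big||\phi(z)|^2-p\big| .
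\]
Together with $h\le p+1$ and the conditions on $\phi$, these verify both assumptions with $g=1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:L2}}

\begin{proof}
We compare $K_{\Ltwo}$ with sums of explicit kernels on small boxes.

\medskip\noindent\emph{Step 1: cosine and sine kernels.}
For $b>0$, let $K_b$ be the reproducing kernel on $[0,1]^d$ for the norm
\[
\|f\|_b^2=\sum_{J\subseteq\{1,\ldots,d\}}b^{d-|J|}\int(\partial_Jf)^2\dif z,
\]
where $\partial_J$ differentiates once in each coordinate in $J$.
Let $K_b^0$ be the kernel of the subspace of functions that vanish on the boundary.
Under the uniform distribution, the eigenfunctions are normalized products of $\cos(\pi j_iz_i)$ with $j_i\ge0$ for $K_b$, and of $\sin(\pi j_iz_i)$ with $j_i\ge1$ for $K_b^0$.
They are uniformly bounded, and the eigenvalues are $\lambda_{\mathbf j}=\prod_i(b+\pi^2j_i^2)^{-1}$.

Let $\mathcal N(x)$ count the eigenvalues that are at least $1/x$.
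In one dimension, $\mathcal N(x)=\sqrt x/\pi+O(1)$.
Summing over the last index and using induction on $d$, we get $\mathcal N(x)\sim\pi^{-d}\sqrt x\,(\log\sqrt x)^{d-1}/(d-1)!$ for both kernels.
Now $m(\gamma)=\int_0^\infty\mathcal N(x)(x+\gamma)^{-2}\dif x$ and $a(\gamma)=2\int_0^\infty\mathcal N(x)(x+\gamma)^{-3}\dif x$.
The integrals of $\sqrt y(1+y)^{-2}$ and $\sqrt y(1+y)^{-3}$ over $(0,\infty)$ are $\pi/2$ and $\pi/8$.
So, as $\gamma\to\infty$,
\begin{equation}\label{eq:weyl}
m(\gamma)\sim m^\circ(\gamma):=\frac{(\log\sqrt\gamma)^{d-1}}{2\pi^{d-1}(d-1)!\sqrt\gamma},\qquad\frac{\gamma a(\gamma)}{m(\gamma)}\to\frac12 .
\end{equation}
It also follows that $h(1/\lambda_k)\le Ck$ for the ordered eigenvalues.

We need three further facts.
Write $p_{\mathbf j}=\lambda_{\mathbf j}/(1+\gamma\lambda_{\mathbf j})$.

First, the Hardy--Littlewood inequality states that $\int|f|^4\le C\sum_j|\hat f_j|^4(1+|j|)^2$ for periodic $f$ \citep[Chapter XII]{zygmund1959}.
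Apply it in each variable to the even or odd extension of $A_\gamma(z,\cdot)$.
Since $p_{\mathbf j}^2/\lambda_{\mathbf j}\le1/\gamma$, we obtain
\begin{equation}\label{eq:L4}
\int A_\gamma(z,y)^4\dif y\le C\sum_{\mathbf j}p_{\mathbf j}^4/\lambda_{\mathbf j}\le Ca/\gamma=o(m^2a).
\end{equation}
The last step uses $d\ge2$.

Second, for $K_b$ we have $B_\gamma(z,z)-a=\sum_{\mathbf j}p_{\mathbf j}^2[e_{\mathbf j}(z)^2-1]$.
Two of these terms are orthogonal unless their indices agree in some coordinate.
By monotonicity and \eqref{eq:weyl} in dimension $d-1$,
\begin{equation}\label{eq:flat}
\int[B_\gamma(z,z)-a]^2\dif z\le Ca\sum_{\mathbf j:\,j_1=0}p_{\mathbf j}^2=O(a^2/\log\gamma).
\end{equation}

Third, $\gamma A_\gamma$ acts on even or odd extensions as the Fourier multiplier $\Phi(x)=\gamma/[\gamma+\prod_i(b+\pi^2x_i^2)]$.
It satisfies $\prod_{i\in J}|x_i|\,|\partial_J\Phi(x)|\le C_d$ for every $J$.
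By \citet{marcinkiewicz1939}, such a multiplier has norm on $L^4$ bounded by a constant that depends only on $d$.

\medskip\noindent\emph{Step 2: boxes.}
Fix a small $\eps>0$.
From here on, constants in $O(\eps)$ depend only on $d$ and $P$.
In one dimension, $K_{\Ltwo}$ has squared norm $f(0)^2+\int f'^2$, and
\[
f(0)^2\le\eps\int f'^2+(1+1/\eps)\int f^2,\qquad\int f^2\le2f(0)^2+2\int f'^2 .
\]
Tensor products preserve the order of kernels.
Hence, with $b_+=1/\eps$ and $b_-=\eps/2$,
\[
(1+\eps)^{-d}\|S\|_{K_{b_+}}^2\le\|S\|_{K_{\Ltwo}}^2\le(1+\eps)^d\|S\|_{K_{b_-}}^2 .
\]

Cut the cube into $\ell$ slabs of equal probability along the first coordinate.
Cut each slab in the same way along the second coordinate, and so on.
This gives $R=\ell^d$ boxes $Q_i$ of probability $1/R$, with sides of order $1/\ell$.
Let $P_0$ be uniform within each box and give each box mass $1/R$.
Fix $\ell$ so large that $\psi=\dif P/\dif P_0$ satisfies $|\psi-1|\le\eps$.
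The boundaries have probability zero, so we may treat the closed boxes as disjoint.

Let $f_i$ and $S_i$ be the restrictions of $f$ and $S$ to $Q_i$, rescaled to the unit cube.
If $Q_i$ has sides $l_1,\ldots,l_d$, then $\int_{Q_i}(\partial_Jf)^2=|Q_i|^{-1}\prod_{k\notin J}l_k^2\int(\partial_Jf_i)^2$.
Let $b'$ be $b_-$ times the smallest squared side of any box. Then
\[
\|f\|_{b_+}^2\le\sum_i|Q_i|^{-1}\|f_i\|_{b_+}^2,\qquad\|f\|_{b_-}^2\ge\sum_i|Q_i|^{-1}\|f_i\|_{b'}^2 .
\]
Pass to dual norms, using the first inequality only for functions that vanish on all box boundaries.
This gives
\begin{equation}\label{eq:bracket}
(1+\eps)^{-d}\sum_i|Q_i|\,\|S_i\|_{K^0_{b_+}}^2\le\|S\|_{K_{\Ltwo}}^2\le(1+\eps)^d\sum_i|Q_i|\,\|S_i\|_{K_{b'}}^2 .
\end{equation}

\medskip\noindent\emph{Step 3: checking the assumptions.}
Let $K^{(i)}$ be the copy of $K^0_{b_+}$ on $Q_i$, extended by zero.
Let $K^\oplus$ be the direct sum of the copies of $K_{b'}$ on all boxes.
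Under $P_0$, the eigenvalues of Step 1 are divided by $R$, and for $K^\oplus$ they are repeated $R$ times.
So Step 1 remains valid with $m\sim xm^\circ$, where $x=R^{-1/2}$ for $K^{(i)}$ and $x=R^{1/2}$ for $K^\oplus$.

We now pass from $P_0$ to $P$, and mark the new quantities with a hat.
At the same time we center $K^\oplus$ under $P$ and add the constant $2\lambda_1$.
This does not change $\|S\|_{K^\oplus}$ for balanced designs.
The new squared norm is
\[
\|f\|_\ch^2-\lambda_1^{-1}P_0(f)^2+(2\lambda_1)^{-1}P(f)^2 .
\]
The constant function has eigenvalue $2\lambda_1$ and all other eigenvalues are at most $(1+\eps)\lambda_1$, so $\hat e_1\equiv1$.

The kernel $A_\gamma$ reproduces the squared norm $\|f\|_\ch^2+\gamma\int f^2\dif P_0$.
For both $K^{(i)}$ and $K^\oplus$, the squared norm reproduced by $\hat A_\gamma$ exceeds this by $\gamma\int f\,\mathsf Gf\dif P_0$.
Here $\mathsf G$ is multiplication by $\psi-1$, plus an operator of rank at most two with a kernel bounded by $C/\gamma$.
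For large $\gamma$, $\mathsf G$ has norm at most $2\eps$ on $L^2(P_0)$ and on $L^4(P_0)$.
Comparing the norms gives $\hat A_\gamma(z,z)=[1+O(\eps)]A_\gamma(z,z)$.
The reproducing property gives
\[
(I+\gamma A_\gamma\mathsf G)\hat A_\gamma(z,\cdot)=A_\gamma(z,\cdot).
\]
Hence $\hat B_\gamma(z,z)=[1+O(\eps)]B_\gamma(z,z)$.
By the multiplier bound, the $L^4$ norm of $\hat A_\gamma(z,\cdot)$ is at most twice that of $A_\gamma(z,\cdot)$ when $\eps$ is small.
Consequently, for large $\gamma$,
\[
\hat m=[1+O(\eps)]\,xm^\circ,\qquad\tfrac13\le\gamma\hat a/\hat m\le\tfrac23 .
\]
The fourth moment condition follows from \eqref{eq:L4}.
For $K^\oplus$, Assumption \ref{ass:upper}.3 follows from \eqref{eq:flat} with $g=1+O(\eps)$.

The old and new norms are equivalent uniformly in $\gamma\ge0$, so $\hat\lambda_k\asymp\lambda_k$ by the min-max principle.
Taking $\gamma=1/\hat\lambda_k$ gives
\[
\sum_{j\le k}\hat e_j(z)^2\le2\gamma\hat A_\gamma(z,z)\le Ch(\gamma)\le Ck.
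\]
The left side of \eqref{eq:Gamma} equals $\int_0^\Gamma\gamma\hat a$, and $\gamma\hat a\asymp\hat m\asymp\hat h'$ for large $\gamma$.
Thus $\hat h(\Gamma)\asymp N$ and $\log\sqrt\Gamma\sim\log N$.
This remains true when $\kappa$ is replaced by $\kappa/R$.
Since $\Gamma\hat m(\Gamma)^2=O((\log N)^{2d-2})$, we obtain for large $N$
\[
\int_0^\Gamma[\hat m^2-\hat m(\Gamma)^2]=[1+O(\eps)]\,x^2\mathcal I_N,\qquad\mathcal I_N=\frac{(\log N)^{2d-1}}{2\pi^{2d-2}(2d-1)[(d-1)!]^2}.
\]
With $\gamma_*=\log N$, each $K^{(i)}$ therefore satisfies Assumption \ref{ass:lower}, and the modified $K^\oplus$ satisfies both assumptions.

\medskip\noindent\emph{Step 4: conclusion.}
Let $V_0=\theta\mathcal I_N/(4\kappa)$, and note that $L^2V_0=c_{d,L}(\log N)^{2d-1}$.
Apply Remark S1 to $K^{(i)}$ with $\pi_0=1/R$.
If $L=2$ or the design is stable, then for large $N$,
\begin{equation}\label{eq:perbox}
\E\|S_i\|_{K_{b'}}^2\ge\E\|S_i\|_{K^0_{b_+}}^2\ge[1-O(\eps)]V_0\qquad\text{for every }i.
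\end{equation}
Since $\sum_i|Q_i|=1$ and $\cd_N=L^2\E\|S\|_{K_{\Ltwo}}^2/N^2$, part (a) follows from \eqref{eq:bracket} on letting $\eps\to0$.

Theorem \ref{thm:main}(b), applied to $K^\oplus$, gives a balanced stable design with
\[
\sum_i\E\|S_i\|_{K_{b'}}^2\le[1+O(\eps)]RV_0 .
\]
The amounts by which these terms exceed the lower bound in \eqref{eq:perbox} are nonnegative and sum to $O(\eps)RV_0$.
Also $R|Q_i|$ is at most the reciprocal of the minimum of the density.
Hence $\sum_i|Q_i|\,\E\|S_i\|_{K_{b'}}^2\le[1+O(\eps)]V_0$, and part (b) follows from \eqref{eq:bracket}.
\end{proof}

\end{document}
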